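# Continuity for the metric $k$-median problem: a short proof of the factor-3 integrality gap bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archer, Rajagopalan & Shmoys proved that the standard LP relaxation of metric $k$-median has integrality gap at most 3, by making the Jain-Vazirani algorithm "continuous" in the facility cost. Their argument uses a perturbation, a case analysis of the algorithm's history, and maximum independent sets. We prove the bound from one telescoping sum and a greedy procedure that raises the facility cost and closes one facility at a time. For rational distances, the procedure finds in polynomial time at most $k$ facilities whose cost is at most 3 times the LP optimum. Separately, we give short, complete proofs of their two theorems on the Jain-Vazirani algorithm itself, which together say that it is continuous outside a set of instances of measure zero.

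## 1 Introduction

An instance of the metric *$k$-median problem* consists of nonempty finite sets $\mathcal F$ of facilities and $\mathcal C$ of clients, an integer $k\ge1$, and distances $c$ on $\mathcal F\cup\mathcal C$. The distances are nonnegative and symmetric, have $c_{ii}=0$, and obey the triangle inequality. Write $c(j,S)=\min_{s\in S}c_{sj}$, with $c(j,\emptyset)=\infty$. We seek $S\subseteq\mathcal F$ with $|S|\le k$ minimizing $\mathrm{cost}(S)=\sum_{j\in\mathcal C}c(j,S)$.

Jain & Vazirani (JV) [11] replaced the bound on $|S|$ by a price $z$ per facility. Their algorithm is within a factor of 3 of the $k$-median LP whenever it opens exactly $k$ facilities, but as $z$ varies it can skip over $k$. Archer, Rajagopalan & Shmoys (ARS) [2] showed that, after a generic perturbation, a version that uses maximum independent sets never jumps by more than one facility. This *continuity* property bounds the integrality gap by 3, though not through a polynomial-time algorithm.

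The closest later work is by Ahmadian, Norouzi-Fard, Svensson & Ward [1], who treat $k$-means and Euclidean $k$-median. They sweep the price while maintaining an independent set that shrinks by at most one per step. They lose a factor of $1+\epsilon$, and their polynomial running time requires an elaborate new procedure for moving the dual solution. For metric $k$-median, Charikar & Li [8] round the LP in polynomial time with factor 3.25.

Much better factors are now known against the *integer* optimum: $2+\epsilon$ [9, 5], then factors below 2 [4, 6], and $1+2/e+\epsilon$ in a recent preprint [13]. The comparisons with the LP in this line of work use more than $k$ facilities. The integrality gap is at least 2, and to our knowledge 3 is still the best upper bound.

Section 2 is a complete proof of that upper bound. It uses the explicit radii of Mettu & Plaxton (MP) [12] in place of the JV duals. We isolate three inequalities on these radii that guarantee the factor 3. When one of them is about to fail, we close a single facility and resume the MP greedy rule. This needs no perturbation, no maximum independent set and no limit $\epsilon\to0$, and it gives the polynomial-time factor of 3 against the LP that [2] left open.

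Several ingredients are borrowed. The radii and the greedy rule come from [12], and our scaling is that of the algorithm MP-$\frac32$ in [2]. The LP view of the radii is due to [2] and to Pál & Tardos [14]. Deleting one facility and re-extending greedily comes from [1], as does a separation rule based on the smaller of two radii. Degener, Gehweiler & Lammersen [10] maintain an MP-type solution under changing radii for moving points. What we add is Lemma 1, whose hypotheses are weak enough to be restored after any deletion without closing anything else.

Section 3 is independent of Section 2 and is not needed for the gap. It proves the two statements about JV that ARS call their main results, Theorems 3 and 4 of [2]. Two counting arguments replace their six cases and their analysis of traces, part of which they defer to a full version.

## 2 Making Mettu-Plaxton continuous

Let $LP$ be the optimal value of the standard relaxation

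$$
\min\sum_{i,j}c_{ij}x_{ij}\quad\text{such that}\quad \sum_i x_{ij}=1\ \ \forall j,\qquad 0\le x_{ij}\le y_i\ \ \forall i,j,\qquad \sum_i y_i\le k .
$$

**Theorem 1** *Every metric $k$-median instance has a solution $S$ with $|S|\le k$ and $\mathrm{cost}(S)\le 3\,LP$. For rational distances, such an $S$ can be found deterministically in polynomial time.*

Write $a^+=\max(a,0)$. For a price $z\ge0$, the *radius* $R_i=R_i(z)$ of facility $i$ is the largest number with

$$
\sum_{j\in\mathcal C}(R_i-2c_{ij})^+=3z. \tag{1}
$$

(This is twice the MP-$\frac32$ radius.) Explicitly, $R_i$ is the minimum over $1\le m\le|\mathcal C|$ of $(3z+2P_m)/m$, where $P_m$ is the sum of the $m$ smallest distances from $i$ to clients. So $R_i$ is continuous, increasing and unbounded in $z$, with at most $|\mathcal C|$ linear pieces.

Call $S\subseteq\mathcal F$ *valid* at price $z$ if it satisfies

- **(a)** *covering:* $c(i,S)\le R_i$ for all $i\in\mathcal F$;
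- **(b)** *separation:* $c_{st}\ge\min(R_s,R_t)$ for all distinct $s,t\in S$;
- **(c)** *minimality:* $R_s\le R_i+c_{is}$ for all $s\in S$ and $i\in\mathcal F$.

**Valid sets are cheap.** A client may pay toward many facilities of a valid set, but its payments telescope.

**Lemma 1.** *If $S$ is valid at price $z$, then $\mathrm{cost}(S)\le 3\,LP+3z(k-|S|)$.*

**Proof:** We claim that for every client $j$ and facility $i$,

$$
c(j,S)+\sum_{s\in S}(R_s-2c_{sj})^+\ \le\ R_i+c_{ij}. \tag{2}
$$

If the sum is zero, this follows from (a) and the triangle inequality. Otherwise, let $s_1,\dots,s_m$ be the facilities with positive terms, in nondecreasing order of radius, and put $a_h=c_{s_hj}$. By (b), $R_{s_h}\le c_{s_hs_{h+1}}\le a_h+a_{h+1}$ for $h<m$. So the left side of (2) is at most

$$
a_1+\sum_{h=1}^m(R_{s_h}-2a_h)=\sum_{h<m}(R_{s_h}-a_h-a_{h+1})+(R_{s_m}-a_m)\le R_{s_m}-a_m .
$$

By (c), the last expression is at most $R_i+c_{is_m}-c_{s_mj}\le R_i+c_{ij}$. This proves (2).

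Now take an optimal LP solution $(x,y)$, multiply (2) by $x_{ij}$, and sum over $i$ and $j$. Using (1) on both sides,

$$
\mathrm{cost}(S)+3z|S|\le 3\sum_{i,j}c_{ij}x_{ij}+\sum_{i,j}x_{ij}(R_i-2c_{ij})\le 3\,LP+3z\sum_i y_i\le 3\,LP+3zk.\quad\blacksquare
$$

**The algorithm.** If $c_{is}=0$, then $R_i=R_s$ at every price and (c) is automatic. The *constraints* of $S$ are the inequalities (b), together with those inequalities (c) that have $c_{is}>0$. A facility $t$ is *uncovered* if $c(t,S)>R_t$. Start with $z=0$ and $S=\emptyset$.

1. While some facility is uncovered, add to $S$ an uncovered facility of smallest radius.
2. If $|S|\le k$, output $S$.
3. Raise $z$ to the first value, possibly the current one, at which a constraint of $S$ holds with equality. Choose one such constraint, delete its facility $s$ from $S$ (either of the two, in case (b)), and go to step 1.

Step 3 is well defined: there $|S|\ge2$, and (b) fails for large $z$.

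**Lemma 2.** *When step 1 adds a facility $t$, every constraint created by this addition holds strictly.*

**Proof:** For (b), each $s$ already in $S$ has $c_{st}\ge c(t,S)>R_t$. For (c), let $c_{it}>0$. If $i$ is uncovered, then $R_t\le R_i<R_i+c_{it}$. If $i$ is covered, then $R_t<c(t,S)\le c(i,S)+c_{it}\le R_i+c_{it}$. ∎

**Proof of Theorem 1:** Conditions (b) and (c) hold throughout, by Lemma 2 and because step 3 stops at the first equality. Step 1 establishes (a). So $S$ is valid whenever we reach step 2.

If we stop at the first visit to step 2, then $z=0$. If we stop later, then $S$ had more than $k$ members at the previous visit and has suffered only one deletion since, so $|S|=k$. In both cases Lemma 1 gives $\mathrm{cost}(S)\le3\,LP$.

It remains to count deletions. The slack of a constraint is a function of $z$ with at most $2|\mathcal C|$ linear pieces. When the constraint causes a deletion, its slack is zero. Before it can cause another, it must be created again, and its slack is then positive by Lemma 2. As $z$ never decreases, the constraint causes at most one deletion per piece. There are at most $\frac32|\mathcal F|^2$ possible constraints, hence at most $3|\mathcal F|^2|\mathcal C|$ deletions. Each new price is found by scanning these pieces and is the root of a nonconstant one, so for rational distances it has polynomial bit length. ∎

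**An example.** Take the star of [2]: a hub facility at distance 1 from each of $h$ leaves, with a facility and a client at every leaf. A fresh run of the greedy rule opens all $h$ leaves when $z<2/3$, and just one when $z=2/3$. Our algorithm also reaches $z=2/3$ with all leaves open. At that price every leaf has radius 2, so all separation constraints are tight. The leaves are now closed one by one, each remaining covered, until $k$ are left.

## 3 The algorithm of Jain and Vazirani

In this section $c$ is any point of $\mathbb R_+^{\mathcal F\times\mathcal C}$, and $z>0$. Phase I of JV raises a variable $v_j$ for each client, from zero and at unit rate. Client $j$ is a *contributor* to $i$ if $v_j>c_{ij}$, and $i$ is *paid* if $\sum_j(v_j-c_{ij})^+=z$. Client $j$ stops as soon as $v_j\ge c_{ij}$ for some paid $i$. Let $v(z)$ be the final vector.

The graph $G(z)$ has the paid facilities as vertices, two being adjacent if they share a contributor. The ARS version of phase II opens a maximum independent set of $G(z)$, whose size we denote by $I(z)$.

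There are two kinds of *event*. Each pair $(i,j)$ with $c_{ij}\le v_j(z)$ is an *edge event* of $i$, at time $c_{ij}$. Each paid facility $i$ has a *payment event*, at time $t_i=\max\{v_j(z): j\text{ contributes to }i\}$. The *excess* $\mathrm{ex}(z)$ is the number of events minus the number of distinct event times. In the language of [2], an instance is *degenerate* exactly when $\mathrm{ex}(z)\ge2$ for some $z>0$.

**Theorem 2** *For every $z_0>0$ and all $z$ sufficiently close to $z_0$,*

$$I(z_0)-\mathrm{ex}(z_0)\le I(z)\le I(z_0).$$

*In particular, if only two events coincide at $z_0$, then $I$ changes by at most 1 as $z$ passes through $z_0$.*

**Theorem 3** *The degenerate instances have Lebesgue measure zero in $\mathbb R_+^{\mathcal F\times\mathcal C}$.*

Thus on almost every instance $I$ never jumps by more than one, which is the continuity property of [2].

**The duals move continuously.** Call a vector $v\ge0$ *feasible* if $\sum_j(v_j-c_{ij})^+\le z$ for all $i$. Call $i$ a *witness* for $j$ if $i$ is paid, $c_{ij}\le v_j$, and no contributor $l$ to $i$ has $v_l>v_j$. The vector $v(z)$ is feasible, and the facility that stops $j$ is a witness for $j$. Since $c_{ij}<v_j$ makes $j$ a contributor, any witness $i$ for $j$ satisfies

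$$
t_i=v_j\qquad\text{or}\qquad t_i<v_j=c_{ij}. \tag{3}
$$

The stability of $v(z)$ was already exploited by Charikar & Guha [7]. We derive it from the usual bottleneck argument for max-min fairness [3].

**Lemma 3.** *The vector $v(z)$ is continuous in $z$.*

**Proof:** We first show that, at a given price, only one feasible vector gives every client a witness. Suppose $v\ne v'$ both do. Among the clients where they differ, choose $j$ minimizing $\min(v_j,v'_j)$; say $v_j<v'_j$. Let $i$ be a witness for $j$ under $v$. Each contributor $l$ to $i$ under $v$ has $v_l\le v_j$, so $v'_l\ge v_l$ by the choice of $j$. Also $v'_j>v_j\ge c_{ij}$. Hence $i$ receives more than $z$ under $v'$, a contradiction.

Feasibility and the existence of witnesses are closed conditions on $(v,z)$, and $0\le v_j(z)\le z+c_{ij}$ for any $i$. So as $z\to z_0$, the vectors $v(z)$ are bounded and their only limit point is $v(z_0)$. ∎

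**Proof of Theorem 2:** Events, $t_i$ and $v_j$ refer to price $z_0$. By Lemma 3, for $z$ near $z_0$, unpaid facilities remain unpaid and all strict inequalities among the numbers $v_j$ and $c_{ij}$ persist. Consequently:

- contributors remain contributors;
- a new contributor $l$ to $i$ has $v_l=c_{il}$;
- a witness for $j$ at $z$ is also a witness for $j$ at $z_0$.

Call a vertex of $G(z_0)$ *disturbed* if at $z$ it is unpaid or has a new contributor. Then $G(z)$ arises from $G(z_0)$ by deleting some disturbed vertices and adding edges at disturbed vertices. It suffices to show that at most $\mathrm{ex}(z_0)$ vertices are disturbed.

Call the values $v_j$ *stopping times*. For each distinct stopping time, choose one client $j$ that stops then, and a witness $i$ for $j$ at price $z$. Following (3), mark the payment event of $i$ if $t_i=v_j$, and otherwise mark the edge event $(i,j)$. Every stopping time now has one marked event, so at most $\mathrm{ex}(z_0)$ events at stopping times are unmarked. We show that each disturbed facility $i$ owns one of these.

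Suppose $i$ has a new contributor $l$ with $v_l\le t_i$. The edge event $(i,l)$ occurs at the stopping time $v_l$. It is unmarked, because a marked edge event comes strictly after its facility is paid.

Otherwise, at $z$ the facility $i$ is unpaid or has a contributor $l$ with $v_l>t_i$. Either way, it is not a witness at $z$ for any client $j$ with $v_j=t_i$. So its payment event, which occurs at the stopping time $t_i$, is unmarked. ∎

**Proof of Theorem 3:** Discard the null set of instances in which two of the $c_{ij}$ are equal. Suppose that at price $z$ there are $e$ edge events and $p$ payment events, at distinct times $\tau_1<\dots<\tau_m$, with $e+p\ge m+2$. The distance of each edge event is one of these times, and by (3) so is each $v_j$. Record which events occur, and which index each of these quantities receives. There are finitely many possible records.

Given the record, the $p$ payment equations

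$$\sum_{j:\,v_j>c_{ij}}(v_j-c_{ij})=z$$

are homogeneous linear equations in $(\tau_1,\dots,\tau_m,z)$. They are linearly independent. Indeed, in any nonempty subfamily, consider the smallest $c_{ij}$ that appears. It is smaller than every other distance and every $v_l$ appearing there, so its time variable occurs in exactly one equation of the subfamily.

The solutions therefore form a space of dimension $m+1-p\le e-1$. The $e$ distances of the edge events are linear functions on this space, so they satisfy a nontrivial linear relation that depends only on the record. Hence the degenerate instances lie in finitely many hyperplanes. ∎

## 4 Final thoughts

The algorithm of Section 2 is continuous in one direction only: in a single round, $|S|$ falls by at most one but may grow by more. This is all that is needed to reach $k$. The polynomial running time comes from the fact that each radius depends on $z$ alone, not on the other facilities, and so has few linear pieces.

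We have not improved the constant 3, and we have not given a polynomial-time rule for choosing independent sets within JV itself. The natural next question is whether a better guarantee can be certified by conditions that survive deletion and greedy repair, as (a)–(c) do. That would narrow the range $[2,3]$ for the integrality gap.
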